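# The Sample Complexity of Approximate Fritz-John Points With and Without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of noisy evaluations needed to find an approximate Fritz-John (FJ) point of a nonconvex problem with a fixed number $m$ of inequality constraints. The gradients are bounded and Lipschitz, a feasible point with bounded objective gap is given, and the dimension is unrestricted. Values and gradients can be sampled anywhere, without bias and with bounded variance. The tolerance is $\epsilon$ for stationarity and $\epsilon^2$ for feasibility and complementarity. We show that (i) without a constraint qualification (CQ), the optimal number of samples is $\epsilon^{-4}$ for $m=1$ and $\epsilon^{-5}$ for every $m\ge2$, up to logarithmic factors; (ii) under a uniform Mangasarian-Fromovitz CQ, it is $\epsilon^{-\omega_m+o(1)}$, where $\omega_m=\max\{4,\,5-4/(m+1)\}$. The lower bounds hold for all randomized algorithms. Thus, in this model, a uniform CQ makes the problem polynomially easier exactly when $m\ge 2$.

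**Key Words.** Constrained optimization, Fritz-John point, constraint qualification, stochastic programming, oracle complexity.

**AMS subject classification.** 90C30, 90C15, 90C60.

## 1. Introduction

We study the problem

$$\min\{f_0(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid f_i(x)\le0,\ i\in I\},\tag{1.1}$$

where $I=\{1,\dots,m\}$. Write $I^0=I\cup\{0\}$, $f=(f_1,\dots,f_m)$ and $\bar f=\max_{i\in I}f_i$. Let $\Sigma$ be the unit simplex in $\Re^{m+1}$. We call $x$ an *$\epsilon$-FJ point* if, for some $u\in\Sigma$,

$$\Big\|\sum_{i\in I^0}u_i\nabla f_i(x)\Big\|\le\epsilon,\qquad \sum_{i\in I}u_i|f_i(x)|\le\epsilon^2,\qquad \bar f(x)\le\epsilon^2.\tag{1.2}$$

Birge, Qi and Wei [2] gave a variant of the Topkis-Veinott method [14] whose accumulation points are FJ points without any CQ. With unit weights and the identity matrix, the optimal value of their subproblem at $x\in X$ is

$$-\min_{u\in\Sigma}\Big\{\tfrac12\Big\|\sum_{i\in I^0}u_i\nabla f_i(x)\Big\|^2+\sum_{i\in I}u_i|f_i(x)|\Big\}.$$

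So (1.2) is the natural stopping test for their method. With exact data, $O(\epsilon^{-2})$ evaluations suffice to meet it whether or not a CQ holds. This order is already optimal for unconstrained problems [4].

A second concern of [2] is stochastic programming, where accurate function values are costly. The next example shows how sensitive a solution can be to these values.

**Example 1.1** Minimize $z$ subject to $\pm(\epsilon y-a)-z\le0$. The Mangasarian-Fromovitz CQ (MFCQ) holds, and the solution has $y=a/\epsilon$. An error of $\epsilon^2$ in $a$ moves the solution by $\epsilon$, the length of a typical step. A sample average needs about $\epsilon^{-4}$ samples to reach this accuracy, and using one at each of $\epsilon^{-2}$ iterations costs $\epsilon^{-6}$.

Taken together, the two concerns of [2] raise two questions. (I) How many samples does an $\epsilon$-FJ point require? (II) Does working without a CQ remain free when the data are noisy? We answer both under the following assumptions.

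**(A1)** For $i\in I^0$, $\|\nabla f_i\|\le1$ and $\nabla f_i$ is 1-Lipschitz on $\Re^n$.

**(A2)** $0\in X$, and $f_0(x)\ge f_0(0)-1$ whenever $\bar f(x)\le1/2$.

**(A3)** An oracle call at any $x\in\Re^n$ returns a fresh sample $(F_i,G_i)_{i\in I^0}$ with $\mathbb EF_i=f_i(x)$, $\mathbb EG_i=\nabla f_i(x)$, $\mathbb E|F_i-f_i(x)|^2\le1$ and $\mathbb E\|G_i-\nabla f_i(x)\|^2\le1$.

Our CQ is the MFCQ with a fixed modulus $\gamma\in(0,1/2]$.

**(A4)** If $|\bar f(x)|\le\gamma$, there is a unit vector $p$ with $\nabla f_i(x)^Tp\le-\gamma$ for every $i\in I$ such that $f_i(x)\ge-\gamma$.

If the MFCQ holds on $X$ and $\{\bar f\le c\}$ is compact for some $c>0$, then (A4) holds for some $\gamma$.

Let $N_m(\epsilon)$ be the least $N$ for which some randomized algorithm, making at most $N$ calls, returns an $\epsilon$-FJ point with probability at least $2/3$ whenever (A1)-(A3) hold, in every dimension. Define $N_m^\gamma(\epsilon)$ in the same way under (A1)-(A4). Throughout, $m$ and $\gamma$ are fixed, constants may depend on them, and $\epsilon\to0$. The notation $\tilde O$ hides logarithmic factors.

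**Theorem 1.1** *Under (A1)-(A3):*

*(i) $N_1(\epsilon)$ is $\Omega(\epsilon^{-4})$ and $\tilde O(\epsilon^{-4})$;*

*(ii) for every fixed $m\ge2$, $N_m(\epsilon)$ is $\Omega(\epsilon^{-5})$ and $\tilde O(\epsilon^{-5})$.*

**Theorem 1.2** *Fix $m\ge1$ and $\gamma\in(0,1/2]$, and let $\omega_m=\max\{4,\,5-4/(m+1)\}$. Under (A1)-(A4), $N_m^\gamma(\epsilon)$ is $\Omega(\epsilon^{-\omega_m})$, and it is $O(\epsilon^{-\omega_m-\eta})$ for every fixed $\eta>0$.*

The optimal exponents are therefore as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| no CQ | 4 | 5 | 5 | 5 | 5 | 5 |
| uniform MFCQ | 4 | 4 | 4 | 21/5 | 13/3 | $\to5$ |

The algorithms below return feasible points, although they may sample at infeasible ones. The algorithm for Theorem 1.2 satisfies (1.2) with Karush-Kuhn-Tucker (KKT) multipliers $(1,\lambda)$ in place of $u$. Hence Theorem 1.2 also holds for approximate KKT points.

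For unconstrained problems the optimal order is $\epsilon^{-4}$, by Ghadimi and Lan [9] and Arjevani et al. [1]. Jia and Grimmer [10] and Li and Milz [11] bounded the work needed to reach approximate FJ points without a CQ from exact data. For noisy constraints under a CQ, Boob, Deng and Lan [3] and Liu and Xu [12] use $O(\epsilon^{-6})$ constraint values, and they allow nonsmooth functions. Usmanova and Levy [15] use $\tilde O(\epsilon^{-6})$ calls for one constraint while sampling only feasible points.

The closest upper bound is that of Zhang and Xiao [16] for convex-composite problems with Lipschitz sample functions, which is $O(\epsilon^{-5})$ in our normalization. Smaller exponents are known for other oracles and accuracy criteria; see, e.g., [5]. Our lower bounds concern the tolerances in (1.2).

In Section 2, we prove the upper bounds of Theorem 1.1. The bound for general $m$ combines known devices and is included to show that our lower bound is sharp. In Section 3, we prove that lower bound, using two constraints that steer the feasible set along a hidden branch of a binary tree. In Section 4, we give the algorithm for Theorem 1.2, which guesses the constraint values at many scales instead of measuring them accurately. In Section 5, we prove that its exponent is optimal.

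The Euclidean norm is denoted by $\|\cdot\|$. We fix a smooth nondecreasing function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. Since $\varphi\ge0$ and $\varphi''$ is bounded, $(\varphi')^2=O(\varphi)$.

## 2. Algorithms without a constraint qualification

For a large number $\ell$, replace each $f_i(x)$ by $\ell^2f_i(x/\ell)$. The assumptions become:

**(B1)** $\|\nabla f_i\|\le\ell$ and $\nabla f_i$ is 1-Lipschitz.

**(B2)** $0\in X$, and $f_0(x)\ge f_0(0)-\ell^2$ whenever $\bar f(x)\le\ell^2/2$.

**(B3)** The variances are at most $\ell^4$ for values and $\ell^2$ for gradients.

**(B4)** If $|\bar f(x)|\le\gamma\ell^2$, some unit vector $p$ has $\nabla f_i(x)^Tp\le-\gamma\ell$ for all $i\in I$ with $f_i(x)\ge-\gamma\ell^2$.

From now on we use these units. We say that $x$ has *residual at most $K$* if, for some $u\in\Sigma$, the three left-hand sides in (1.2) are at most $K$. For the upper bounds it suffices to reach a residual $K\ge1$ independent of $\ell$, and then to take $\ell=K/\epsilon$.

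**Lemma 2.1** *Assume (B1) and (B3). Each of the following can be computed with failure probability at most $\ell^{-7}$.*

- *$\mathrm{Grad}(x)$: vectors $g_i$ with $\|g_i-\nabla f_i(x)\|\le1$ for $i\in I^0$, in $\tilde O(\ell^2)$ calls.*
- *$\mathrm{Val}(x,a)$: the vector $f(x)$ to within $a$ in each entry, in $\tilde O(1+\ell^4/a^2)$ calls.*
- *$\mathrm{Diff}(x,y,a)$: the vector $f(y)-f(x)$ to within $a$ in each entry, in $\tilde O(1+\ell^2\|y-x\|^2/a^2)$ calls.*

**Proof:** For Diff, sample $G_i$ at a uniform random point of $[x,y]$, as in [6]. Then $G_i^T(y-x)$ has mean $f_i(y)-f_i(x)$ and second moment at most $2\ell^2\|y-x\|^2$. So in all three cases we have an unbiased estimator with a known variance bound $V$.

We now use the median device of [13]. An average of $\lceil90V/a^2\rceil$ copies is within $a/3$ of the mean with probability at least $9/10$. Among $O(\log\ell)$ independent averages, more than half have this property, except with probability $\ell^{-7}/(m+1)$. Select an average that is within $2a/3$ of more than half of them. It is within $a$ of the mean. Q.E.D.

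Each algorithm below uses at most $\ell^6$ estimates. We may therefore assume that all estimates are correct, stopping the algorithm if it exceeds its budget.

The first algorithm takes unit steps, as in [2], along Topkis-Veinott directions.

**Algorithm 1**

(Initialization). Set $x=0$.

Step 1: Compute $(g_i)=\mathrm{Grad}(x)$ and a vector $z$ with $\|z-f(x)\|_\infty\le1$. Solve

$$\min\{v\mid g_0^Td\le v,\quad z_i+g_i^Td\le v\ (i\in I),\quad\|d\|\le1\}.$$

Step 2: If $v>-4$, return $x$. Otherwise set $x:=x+d$ and go to Step 1.

**Proposition 2.1** *Under (B1)-(B3), Algorithm 1 returns a feasible point with residual at most 6 and can be implemented with $\tilde O(\ell^5)$ calls.*

**Proof:** If $v\le-4$, then $f_i(x+d)\le-4+1+1+\frac12<0$ for $i\in I$, and $f_0(x+d)\le f_0(x)-1$. Hence the iterates are feasible and there are at most $\ell^2$ steps. If $v>-4$, the minimax theorem gives $u\in\Sigma$ with $\|\sum_{I^0}u_ig_i\|-\sum_Iu_iz_i<4$, so the residual is at most 6.

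To compute $z$, divide the iterations into epochs of length $2^a\in[\ell,2\ell)$. Number the iterates of an epoch $x^0,x^1,\dots$, and put $z^0=\mathrm{Val}(x^0,\frac1{a+1})$. For $k>0$, let $k'$ be $k$ with its lowest binary one removed, and put

$$z^k=z^{k'}+\mathrm{Diff}\big(x^{k'},x^k,\tfrac1{a+1}\big).$$

Each $z^k$ is a sum of at most $a+1$ estimates, so its error is at most 1. At most $2^{a-j}$ indices have $k-k'=2^j$. An epoch therefore costs $\tilde O(\ell^4+\sum_{j<a}2^{a-j}\ell^24^j)=\tilde O(\ell^4)$, and there are $O(\ell)$ epochs. Q.E.D.

With one constraint, the whole path can be built before any value is measured. We use the common descent direction of multicriteria optimization [8].

**Proposition 2.2** *Under (B1)-(B3) with $m=1$, a feasible point with residual at most 6 can be found with $\tilde O(\ell^4)$ calls.*

**Proof:** Start at 0. At the current point compute $g_0,g_1$, and end the path if $\|g_0\|\le4$. Otherwise let $w$ be the point of least norm in $[g_0,g_1]$.

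- If $\|w\|>4$, move by $-w/\|w\|$. Both $f_0$ and $f_1$ decrease by at least 1.
- If $\|w\|\le4$, move by $-g_0/\|g_0\|$ and call the step *critical*. Again $f_0$ decreases by at least 1. At every point of this step, some convex combination of $\nabla f_0$ and $\nabla f_1$ has norm at most 6.

End the path in any case after $\lfloor\ell^2\rfloor+1$ steps. By (B2), its endpoint is infeasible or has $\|\nabla f_0\|\le5$. It therefore suffices to show that the endpoint is feasible, or to find a point of a critical step with $-4\le f_1\le0$.

Let $y^1,\dots,y^r$ be the starting points of the critical steps, and let $y^{r+1}$ be the endpoint. Then $f_1(y^1)\le0$. Call a point *low* if $\mathrm{Val}(\cdot,1)\le-2$ there, and *high* otherwise. If $r=0$ or $y^{r+1}$ is low, return $y^{r+1}$. Otherwise, if $y^1$ is high, return $y^1$.

In the remaining case, bisection finds $j$ with $y^j$ low and $y^{j+1}$ high. Let $y^+$ be the end of the critical step from $y^j$. Then $f_1(y^+)\ge f_1(y^{j+1})>-3$. If $y^+$ is low, return it. If not, return the point of $[y^j,y^+]$ where the linear interpolant of the two estimates equals $-2$. At that point $|f_1+2|\le9/8$.

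We have used $O(\ell^2)$ estimates Grad and $O(\log\ell)$ estimates Val. Q.E.D.

## 3. A lower bound for two constraints

Both lower-bound sections use the following reduction. Suppose that the functions $f_i/C$, with the oracle divided by $C$, satisfy the scaled assumptions for a constant $C\ge1$. Undo the scaling with $\ell=1/(20C\epsilon)$. An $\epsilon$-FJ point of the resulting problem gives a point with residual at most $1/20$ for the functions $f_i$. So it suffices to bound the cost of residual $1/20$ in terms of $\ell$.

Let $M=\lfloor\ell\rfloor$ and $x=(t,y)\in\Re\times\Re^M$. The hidden parameter is $b\in\{-1,1\}^M$. Fix a smooth odd function $\sigma$ with $0\le\sigma'\le1$, $\sigma(r)=r$ for $|r|\le2$, and $\sigma(r)=3$ for $r\ge4$. For $j=1,\dots,M$ put

$$\tau_j=t/\ell-4(j-1),\qquad\alpha_j=\varphi(\tau_j)-\varphi(\tau_j-3),\qquad w_j=2\varphi(\tau_j-1)+(\ell-2)\varphi(\tau_j-2).$$

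*Stage $j$* is the range $0\le\tau_j\le4$. During it, $w_j$ rises from 0 to $\ell$. At most one $\alpha_j$ is nonzero, and $\alpha_j<1$ implies $w_j\in\{0,\ell\}$. Define $r\in\Re^M$ by $r_j=y_j-b_jw_j$, and set

$$B_j=\sigma(y_j-w_j)+\sigma(y_j+w_j)-b_j\sigma(2w_j),$$

$$U=\sum_j(1-\alpha_j)\,\sigma(|y_j|-w_j)^2+3\varphi(4\|r\|/\ell-1),\qquad V=\sum_j\alpha_jB_j,$$

$$f_1=U+V-1,\qquad f_2=U-V-1,\qquad f_0=-A\int_0^t\big(1-\varphi(s-4M\ell)\big)\,ds.\tag{3.1}$$

The $j$-th summand of $U$ equals $(1-\varphi(\tau_j))\sigma(y_j)^2+\varphi(\tau_j-3)\sigma(|y_j|-\ell)^2$, so it is smooth. The sums in $U$ and $V$ are separable in $y$, and only one index $j$ contributes $t$-derivatives at any $t$. Also, $w_j'$ and $w_j''$ are $O(1)$.

It follows that the Hessians are $O(1)$, the gradients are $O(\sqrt M)$, and $|\partial_tf_1|,|\partial_tf_2|\le C_0$ for an absolute constant $C_0$. Take $A=2C_0+2$. The origin is feasible and $f_0\ge-O(\ell^2)$. Thus (B1) and (B2) hold after division by a constant.

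**Lemma 3.1** *If $\ell\ge12$, every point of (3.1) with residual at most $1/20$ has $\operatorname{sign}y=b$.*

**Proof:** Such a point has $U+|V|<2$, so the last term of $U$ forces $\|r\|<\ell/2$. Therefore $y_j$ has the sign $b_j$ whenever $w_j=\ell$. It remains to prove $t>4M\ell$, since then every $w_j$ equals $\ell$.

The sign property shows that the $j$-th summand of $U$ is $(1-\alpha_j)\sigma(r_j)^2$. Moreover,

$$B_j=\sigma(r_j)+\big[\sigma(r_j+2b_jw_j)-\sigma(2b_jw_j)\big].$$

Neither term has the sign opposite to $r_j$, so $|\sigma(r_j)|\le|B_j|\le2|r_j|$. Choose $j$ so that $\alpha_i=0$ for $i\ne j$. Then

$$\sum_{i\ne j}\sigma(r_i)^2+(1-\alpha_j)\sigma(r_j)^2+\alpha_j|\sigma(r_j)|<2.$$

Hence every $|r_i|<2$, and $\|r\|<3\le\ell/4$. Near the point, for fixed $t$, we thus have $U=\sum_i(1-\alpha_i)r_i^2$.

Suppose that $t\le4M\ell$. The $t$-component of the residual gives $Au_0\le C_0+1$, so $u_1+u_2\ge1/2$. Put $\mu=(u_1-u_2)/(u_1+u_2)$ and $\Psi=U+\mu V$. The residual bounds give

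$$\|\nabla_y\Psi\|\le1/10,\qquad\Psi\ge9/10.\tag{3.2}$$

We claim that $\Psi\le2\|r\|\,\|\nabla_y\Psi\|$. If $\alpha_j<1$, then $B_j$ is locally $2r_j$ or $r_j$, and so

$$\Psi\le2U+\mu V=r^T\nabla_y\Psi.$$

If $\alpha_j=1$, then $\partial B_j/\partial y_j\ge1$ gives $|\partial\Psi/\partial y_j|\ge|\mu|$. Hence $\mu V\le2|r_j|\,|\partial\Psi/\partial y_j|$, while $r_i^2\le|r_i|\,|\partial\Psi/\partial y_i|$ for $i\ne j$. Summing proves the claim.

The claim yields $\Psi\le6/10$, contrary to (3.2). Q.E.D.

**Theorem 3.1** *For $m\ge2$, $N_m(\epsilon)=\Omega(\epsilon^{-5})$.*

**Proof:** By repeating a constraint, we may take $m=2$. The only terms of (3.1) that involve $b$ are $\alpha_jb_j\sigma(2w_j)$ and the last term of $U$. Since $\sigma(2w_j)=\sigma(4\varphi(\tau_j-1))$, these terms have values $O(1)$ and gradients $O(1/\ell)$.

Fix $x$ in stage $j$, taking $j=1$ for $t<0$ and $j=M$ for $t>4M\ell$. If $b_i\ne\operatorname{sign}y_i$ for some $i<j$, the last term of $U$ equals 3 near $x$. Thus the list of values and gradients at $x$ depends on $b$ only through $b_j$ and through whether such a mismatch occurs. So there are four candidate lists $\Lambda_1,\dots,\Lambda_4$, possibly with repetitions, that depend only on $x$. Let $\bar\Lambda$ be their average.

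The oracle draws an index $K$. With probability $\ell^{-2}$ it takes the true index, and otherwise it takes a uniform one. It returns $\bar\Lambda+\ell^2(\Lambda_K-\bar\Lambda)$. This answer is unbiased, with variances $O(\ell^4)$ for values and $O(\ell^2)$ for gradients.

Consider an algorithm that makes $N$ calls. Let $\mathbb P_b$ be the joint law of its random seed and the indices $K$. Let $\mathbb P_0$ be the law when every $K$ is uniform; it does not depend on $b$. Under $\mathbb P_0$, the likelihood ratio of one call has conditional second moment $1+3\ell^{-4}$. Hence

$$\mathbb E_0\big(d\mathbb P_b/d\mathbb P_0\big)^2\le\exp(3N\ell^{-4}).$$

Let $E_b$ be the event that the output has $\operatorname{sign}y=b$. These events are disjoint, so $\mathbb P_0(E_b)\le2^{-M}$ for some $b$. By the Cauchy-Schwarz inequality,

$$\mathbb P_b(E_b)^2\le2^{-M}\exp(3N\ell^{-4}).$$

By Lemma 3.1, success with probability $2/3$ requires $N=\Omega(M\ell^4)=\Omega(\ell^5)$. Q.E.D.

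## 4. An algorithm under the MFCQ

Assume (B1)-(B4). An exact penalty function is now available, and a long descent made with slightly wrong constraint values still decreases it. So we may try many guesses for these values. Either some guess gives a long descent, or all of them stall. In the second case a nearly correct guess has stalled, and it locates a solution.

Let $k=\max\{m-1,2\}$, so that $\omega_m=5-4/(k+2)$. Let $q\ge4$ be a perfect square, to be chosen later. Constants in $O(\cdot)$ may depend on $q$. Put

$$\rho=4/\gamma,\quad Q=q^{(k+2)/2},\quad s_j=q^j,\quad D_j=(2Q)^j,\quad P_j=4\rho^2qQ^j,$$

$$K_0=P_0+2(1+\rho),\qquad K=K_0+2+4\rho.$$

At level $j$, the number $s_j$ is the uncertainty in the values, $D_j$ bounds the distance travelled, and $P_j$ is the required decrease. Let $J$ be the largest integer with

$$D_J\le\gamma\ell/(32q).\tag{4.1}$$

For $z,e\in\Re^m$ define

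$$h(z)=\rho\max\{0,z_1+K,\dots,z_m+K\},\qquad\Phi_e(x)=f_0(x)+h(f(x)+e).$$

Then $|\Phi_e-\Phi_{e'}|\le\rho\|e-e'\|_\infty$. Given an index $i_0\in I$, let

$$W_j=\{w\in\tfrac18s_{j-1}\mathbb Z^m\mid w_{i_0}=0,\ \|w\|_\infty\le3s_j/\gamma\}.$$

The following procedures take a point $x$ and a guess $z$ for $f(x)$. Each returns a point or fails. The first is a standard trust-region step for an exact penalty function [7].

**Procedure $S_0(x,z)$**

Compute $(g_i)=\mathrm{Grad}(x)$. Minimize $g_0^Td+h\big((z_i+g_i^Td)_{i\in I}\big)$ over $\|d\|\le1$. If the minimum is at most $h(z)-K_0$, return $x+d$. Otherwise fail.

**Procedure $S_j(x,z)$, $j\ge1$**

(Initialization). Set $y=x$, and let $w$ be the first element of $W_j$.

Step 1: Put $z'=z+w+\mathrm{Diff}(x,y,s_{j-1}/8)$ and run $S_{j-1}(y,z')$.

Step 2: If this run returns a point, replace $y$ by that point. Return $y$ if $2Q$ runs in Step 1 have now succeeded, and otherwise go to Step 1.

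Step 3: If the run fails, replace $w$ by the next element of $W_j$ and go to Step 1. If no element is left, fail.

**Algorithm 2**

(Initialization). Set $x=0$.

Step 1: Compute $z=\mathrm{Val}(x,s_J)$ and $(g_i)=\mathrm{Grad}(x)$. Choose $i_0\in I$ maximizing $\|g_i\|$.

Step 2: Run $S_J(x,z)$. If it returns $y$, set $x:=y$ and go to Step 1.

Step 3: Obtain the output from the failed run as in the proof of Lemma 4.3.

We call $e=z-f(x)$ the *error* of the run $S_j(x,z)$. The error $e'$ of each of its immediate subruns satisfies

$$\|e'-e\|_\infty\le3s_j/\gamma+s_{j-1}/8\le\rho s_j.\tag{4.2}$$

**Lemma 4.1** *All points visited by $S_j(x,z)$ lie within $D_j$ of $x$. If it returns $y$ and has error $e$, then $\Phi_e(y)\le\Phi_e(x)-P_j$.*

**Proof:** For $j=0$, we have $|f_i(x+d)-f_i(x)-g_i^Td|\le3/2$ for $i\in I^0$. So $\Phi_e$ decreases by at least $K_0-\frac32(1+\rho)\ge P_0$.

For $j\ge1$, use induction. Every subrun starts after at most $2Q-1$ successes, which gives the distance bound. By (4.2), each success decreases $\Phi_e$ by at least $P_{j-1}-2\rho^2s_j\ge P_{j-1}/2$. Failures do not move $y$. Thus $2Q$ successes decrease $\Phi_e$ by at least $P_j$. Q.E.D.

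**Lemma 4.2** *Step 1 of Algorithm 2 is executed $O(2^J\ell)$ times, always at a point with $\bar f\le\gamma\ell^2/4$.*

**Proof:** The bound on $\bar f$ holds at the origin. Suppose that it holds at $x$ and that Step 2 returns $y$. Since the error is at most $s_J$, Lemma 4.1 gives

$$\Phi_0(y)\le\Phi_0(x)-P_J+2\rho s_J\le\Phi_0(x)-P_J/2.$$

Also $\bar f(y)\le\gamma\ell^2/4+\ell D_J\le\ell^2/2$, so (B2) applies at $y$. As $\Phi_0(y)\le\Phi_0(0)\le f_0(0)+\rho K$, we obtain $\rho(\bar f(y)+K)\le\ell^2+\rho K$. That is, $\bar f(y)\le\gamma\ell^2/4$.

By (B2), the total decrease of $\Phi_0$ is at most $\ell^2+\rho K$. Finally, $P_J=\Theta(\ell/2^J)$ by the choice of $J$. Q.E.D.

**Lemma 4.3** *When Step 2 fails, $\tilde O(\ell^4)$ further calls yield $\bar y\in X$ and $\lambda\ge0$ with*

$$\Big\|\nabla f_0(\bar y)+\sum_I\lambda_i\nabla f_i(\bar y)\Big\|\le K,\qquad\sum_I\lambda_i|f_i(\bar y)|\le(1+\rho)K.$$

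**Proof:** Let $x^*$ be the point of the last Step 1. All points below lie in the ball $\mathcal B$ of radius $D_J+1\le\gamma\ell/4$ about $x^*$. By Lemma 4.2, $\bar f\le\gamma\ell^2/2$ on $\mathcal B$.

The value $h(z)$ is the maximum of $\sum\lambda_i(z_i+K)$ over $\lambda\ge0$ with $\sum\lambda_i\le\rho$. So for a failed run $S_0(y,z)$, the minimax theorem gives such a $\lambda$ with

$$\Big\|g_0+\sum_I\lambda_ig_i\Big\|+\Big[h(z)-\sum_I\lambda_i(z_i+K)\Big]\le K_0,\tag{4.3}$$

where the $g_i$ are the estimates at $y$. The bracket is nonnegative. Write $g^*$ for the estimate of $\nabla f_{i_0}(x^*)$ from Step 1.

*Case 1: $\|g^*\|<\gamma\ell-1$.* Every constraint gradient at $x^*$ has norm below $\gamma\ell$. By (B4) and Lemma 4.2, $\bar f(x^*)<-\gamma\ell^2$. Hence $\bar f\le-3\gamma\ell^2/4$ on $\mathcal B$.

Take any failed run $S_0(y,z)$ within the last Step 2. By (4.1) and (4.2), its error is at most $(1+2\rho)s_J\le\ell$. So $z_i+K\le-\gamma\ell^2/2$ for all $i$. Now (4.3) gives $\sum\lambda_i=O(\ell^{-2})$, and hence $\|\nabla f_0(y)\|\le K$. Output $y$ with zero multipliers.

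*Case 2: $\|g^*\|\ge\gamma\ell-1$.* Put $p=g^*/\|g^*\|$. Then $\nabla f_{i_0}^Tp\ge\gamma\ell/2$ on $\mathcal B$. Small shifts along $p$ will correct the coordinate $i_0$, which the sets $W_j$ do not search.

For $j=J,\dots,0$, we find a failed run $S_j(x,z)$ and a number $\tau_j$ such that

$$\|z-f(x+\tau_jp)\|_\infty\le s_j,\qquad|\tau_j|\le\frac2{\gamma\ell}\sum_{j<i\le J}s_i.\tag{4.4}$$

For $j=J$, take the run of Step 2 and $\tau_J=0$.

Suppose that (4.4) holds with $j\ge1$. Let $\mathcal I$ be the interval of radius $2s_j/(\gamma\ell)$ about $\tau_j$. Its points satisfy $|\tau|\le4s_J/(\gamma\ell)\le1$. By the intermediate value theorem, some $\tau\in\mathcal I$ has $f_{i_0}(x+\tau p)=z_{i_0}$.

The vector $w^*=f(x+\tau p)-z$ has $w^*_{i_0}=0$ and $\|w^*\|_\infty\le s_j+2s_j/\gamma\le3s_j/\gamma$. So it is within $s_{j-1}/8$ of some $w\in W_j$. Since $S_j(x,z)$ failed, it has a failed subrun $S_{j-1}(y,z')$ for this $w$.

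By (B1), (4.1) and the inequality $s_JD_j\le s_jD_J$,

$$\|f(y+\tau p)-f(y)-f(x+\tau p)+f(x)\|_\infty\le|\tau|D_j\le\frac{4s_jD_J}{\gamma\ell}\le\frac{s_{j-1}}8.$$

Adding the errors of $w$ and of Diff gives $\|z'-f(y+\tau p)\|_\infty\le3s_{j-1}/8$. Rounding $\tau$ to a grid in $\mathcal I$ of mesh $s_{j-1}/(8\ell)$ leaves a discrepancy of at most $s_{j-1}/2$.

There are $O(1)$ pairs consisting of a failed immediate subrun and a grid point. Estimate the discrepancy of each by $\mathrm{Val}(\cdot,1/4)$, and select the smallest. Its true discrepancy is at most $s_{j-1}/2+1/2\le s_{j-1}$. This proves (4.4) for $j-1$. All levels together cost $\tilde O(\ell^4)$ calls.

We end with a failed run $S_0(y,z)$ and a point $\bar y=y+\tau_0p$ such that $\|\bar y-y\|\le1$ and $\|z-f(\bar y)\|_\infty\le1$. Put $v=\max\{0,\bar f(\bar y)+K\}$. Replacing the estimates in (4.3) by the true data at $\bar y$ adds at most $2(1+\rho)+2\rho$. Therefore

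$$\Big\|\nabla f_0(\bar y)+\sum_I\lambda_i\nabla f_i(\bar y)\Big\|+\Big(\rho-\sum_I\lambda_i\Big)v+\sum_I\lambda_i\big(v-K-f_i(\bar y)\big)\le K,\tag{4.5}$$

and every term is nonnegative.

Suppose that $\bar f(\bar y)>0$, so that $v>K$. By (4.5), the indices with $f_i(\bar y)<-\gamma\ell^2$ have total weight $O(\ell^{-2})$. Take the inner product of the vector in (4.5) with the direction given by (B4) at $\bar y$. This yields $\sum\lambda_i\le1/\gamma+O(1/\ell)\le\rho-1$. Then (4.5) gives $v\le K$, a contradiction.

Hence $\bar y\in X$, and both bounds follow from (4.5). Q.E.D.

**Theorem 4.1** *For every fixed $\eta>0$, $N_m^\gamma(\epsilon)=O(\epsilon^{-\omega_m-\eta})$.*

**Proof:** We may take $\eta<1$. Dividing $(1,\lambda)$ by $1+\sum\lambda_i$ in Lemma 4.3 shows that the output has residual $O(1)$. It remains to count calls.

Since $k\ge2$, we have $Q\le q^k$. So a run has at most $2Q+|W_j|\le C_1q^k$ immediate subruns, where $C_1=2+(49/\gamma)^m$ does not depend on $q$. Each Step 2 therefore contains at most $(C_1q^k)^{J-j}$ runs of level $j$. Apart from its subruns, such a run costs

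$$\tilde O(\ell^2D_j^2/s_j^2)=\tilde O\big(\ell^2(4q^k)^j\big).$$

Since $\ell=\Theta(D_J)$, Step 1 costs $\tilde O(\ell^2(4q^k)^J)$. One pass through Steps 1 and 2 thus costs $\tilde O(\ell^2C_1^Jq^{kJ})$.

From $Q^J\le\ell$ we get $q^{kJ}\le\ell^{2k/(k+2)}$ and $J\le\log_q\ell$. By Lemmas 4.2 and 4.3, the total cost is

$$\tilde O\big((2C_1)^J\ell^{3+2k/(k+2)}+\ell^4\big)=\tilde O\big(\ell^{\omega_m+\log_q(2C_1)}\big).$$

Choose $q$ with $\log_q(2C_1)<\eta$. Q.E.D.

## 5. A lower bound under the MFCQ

We build a chain of hidden directions, as in [4], and mask the next link by a rare event, as in [1]. The new feature is that each link can be found only near an unknown *key* in $\Re^{m-1}$. The constraints encode the key as in Example 1.1. An algorithm must estimate the key, search for it, or combine the two.

In this section $k=m-1$. Fix $T\in[1,\ell]$ and an integer $r\in[1,T]$, and put $M=\lfloor\ell^2/T\rfloor$. The variables are $x_1,\dots,x_M\in\Re^D$, $y\in\Re^k$ and $z\in\Re$.

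The hidden parameters are unit vectors $v_1,\dots,v_M\in\Re^D$ and keys $\kappa_1,\dots,\kappa_M\in\{0,4,\dots,4(r-1)\}^k$. They are independent and uniformly distributed. Set $\kappa_0=0$, $\beta_0=1$, $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and

$$t_j=2v_j^Tx_j-\langle x_j\rangle,\qquad\beta_j=\varphi\Big(\frac{t_j-1}T\Big),\qquad\pi_j=\beta_j\prod_{i>j}(1-\beta_i),\qquad e=\sum_{j=0}^M\pi_j\kappa_j.$$

Thus $\pi_j$ is the probability that $j$ is the last success in independent trials with success probabilities $\beta_0,\dots,\beta_M$. In particular, $\sum\pi_j=1$. Let

$$\psi(t)=\int_0^t\big(\varphi(s)-\varphi(s-T-1)\big)ds,\qquad\theta(t)=\int_0^t\big(\varphi(s+5)-\varphi(s-1)\big)ds,$$

and $\chi(y)=1-\varphi(\|y\|-1)$. Both $\psi$ and $\theta$ are nondecreasing. We have $0\le\psi\le T+2$, $\psi=0$ on $(-\infty,0]$, and $\psi'=1$ on $[1,T+1]$. The function $\theta$ is bounded, with $\theta'=1$ on $[-4,1]$. Define

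$$H=\sum_{j=1}^M\big(\langle x_j\rangle-A\psi(t_j)\big)-\sum_{j=0}^{M-1}E_j,\qquad E_j=2\pi_j\,\chi(y-\kappa_j)\,\theta(t_{j+1}),$$

$$f_0=H+\tfrac12C\ell z,\qquad f_i=a_i^T(y-e)-\tfrac12C\ell z\quad(i\in I).\tag{5.1}$$

The constants are chosen in the following order. Let $C_0$ be an absolute bound on $1+\|\nabla_yH\|$. Let $a_1,\dots,a_m$ be the vertices of a simplex about the origin of $\Re^k$, so large that

$$\max_ia_i^Tw\ge(2C_0+2)\|w\|\quad\text{for all }w.$$

Next choose $A$ large, and finally $C$ large. These constants depend only on $m$. For $m=1$, the variable $y$ is absent and $\chi=1$.

**Lemma 5.1** *If $|c_j|\le1$ for all $j$, then $W=\sum c_j\pi_j$ satisfies $\|\nabla_tW\|=O(1/T)$ and $\|\nabla_t^2W\|=O(1/T^2)$, uniformly in $M$. For large $C$, the functions $f_i/C$ satisfy (B1), (B2) and (B4).*

**Proof:** The function $W$ is affine in each $\beta_i$. Its derivatives satisfy

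$$\Big|\frac{\partial W}{\partial\beta_i}\Big|\le2\prod_{l>i}(1-\beta_l),\qquad\Big|\frac{\partial^2W}{\partial\beta_i\partial\beta_j}\Big|\le2\prod_{l>i,\ l\ne j}(1-\beta_l)\quad(i<j).$$

Also $(d\beta_i/dt_i)^2=O(\beta_i/T^2)$. Hence $\|\nabla_tW\|^2=O(T^{-2}\sum\pi_i)$. The squares of the off-diagonal entries of $\nabla_t^2W$ have sum at most

$$O(T^{-4})\sum_{i<j}\beta_i\beta_j\prod_{l>i,\ l\ne j}(1-\beta_l).$$

The last sum is at most 1, since its general term is the probability that $i$ and $j$ are the last two successes. The diagonal entries are $O(T^{-2})$. This proves the first assertion.

Apply it to $e$, using $r\le T$. Apply it also to each term of the product rule for $\sum E_j$, with the other factors frozen as coefficients. Both functions then have first and second derivatives of norm $O(1)$ in $(t,y)$.

Each $t_j$ depends only on $x_j$ and has bounded first and second derivatives. So the Hessians in (5.1) are $O(1)$, and the gradients, apart from their $z$-components, are $O(\sqrt M)=O(\ell)$. These bounds do not involve $C$, which gives (B1).

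The origin is feasible. If $\bar f\le C\ell^2/2$, then $\frac12C\ell z\ge-C\ell^2/2$. Also $H(0)-\inf H=O(MT)=O(\ell^2)$. This gives (B2). Finally, the unit vector in the direction of $z$ gives (B4) for every $\gamma\le1/2$. Q.E.D.

**Lemma 5.2** *For large $A$, every point of (5.1) with residual at most $1/20$ has $t_M>0$.*

**Proof:** The $z$-component of the residual gives $u_0\in[\frac13,\frac23]$. Put $\lambda_i=u_i/u_0$ and $\mathcal L=f_0+\sum\lambda_if_i$. Then

$$\tfrac12\le\sum\lambda_i\le2,\qquad\|\nabla\mathcal L\|\le\tfrac3{20},\qquad\sum\lambda_i(\bar f-f_i)\le1.$$

The $y$-component of $\nabla\mathcal L$ shows that $\|\sum\lambda_ia_i\|\le C_0$. With $w=y-e$, we obtain

$$1\ge\Big(\sum\lambda_i\Big)\max_ia_i^Tw-\Big(\sum\lambda_ia_i\Big)^Tw\ge\|w\|.\tag{5.2}$$

Put $n_j=x_j/\langle x_j\rangle$, and let $b_j$ be the derivative of $\mathcal L-\sum_i\langle x_i\rangle$ with respect to $t_j$. Then

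$$\nabla_{x_j}\mathcal L=n_j+b_j(2v_j-n_j).$$

Since $\|n_j\|<1\le\|2v_j-n_j\|$, we must have $b_j>-2$. If $t_j\in[1,T+1]$, Lemma 5.1 gives $b_j\le-A+O(1)\le-2$. So no $t_j$ lies in this interval, and each $\beta_j$ is locally constant, equal to 0 or 1.

Let $j$ be the last index with $\beta_j=1$, and suppose that $j<M$. Then $\pi_j=1$ and $e=\kappa_j$, so $\chi(y-\kappa_j)=1$ by (5.2). With $i=j+1$, we have $t_i<1$ and

$$b_i=-A\psi'(t_i)-2\theta'(t_i)\le0.$$

As $b_i>-2$, it follows that $t_i<-4$. This forces $\|x_i\|\ge1$ and $x_i^T(2v_i-n_i)=t_i+1/\langle x_i\rangle<0$. Therefore

$$x_i^T\nabla_{x_i}\mathcal L/\|x_i\|\ge\|n_i\|\ge1/\sqrt2,$$

a contradiction. Thus $\beta_M=1$, and $t_M>0$. Q.E.D.

**Theorem 5.1** *For $m\ge1$ and $\gamma\in(0,1/2]$, $N_m^\gamma(\epsilon)=\Omega(\epsilon^{-\omega_m})$.*

**Proof:** We first define the oracle. At a query, let $j$ be the last index with $t_j>0$, or $j=0$ if there is none. Draw a Bernoulli variable $B$ with mean $\ell^{-2}$ and an independent standard normal vector $Z\in\Re^k$. Return the values and gradients of (5.1) after two changes:

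- in the objective, multiply $E_j$ by $\ell^2B$, if $j<M$;
- in the constraints, replace $\kappa_j$ by $\kappa_j+T\ell Z$.

The answer is unbiased. We have $|E_j|+\|\nabla E_j\|=O(1)$, $\|\nabla\pi_j\|=O(1/T)$ and $T\le\ell$. Hence (B3) holds after division by $C$.

The answer is determined by the query, the vectors $v_1,\dots,v_j$, the keys $\kappa_0,\dots,\kappa_{j-1}$, and $\kappa_j+T\ell Z$, unless $B=1$ and $\|y-\kappa_j\|<2$. In that event it also depends on $\kappa_j$ and $v_{j+1}$.

Now consider the following game. In stage $J=1,\dots,M-1$, a player knows $v_1,\dots,v_J$ and $\kappa_0,\dots,\kappa_{J-1}$. After each query the player is told fresh values of $B$ and $\kappa_J+T\ell Z$. If $B=1$ and $\|y-\kappa_J\|<2$, then $\kappa_J$ and $v_{J+1}$ are revealed and the stage ends.

Given an algorithm with $N$ calls, let the player run it, computing the answers as if $t_i\le0$ for all $i>J$. When this condition holds, the information in the game reproduces the oracle exactly.

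Each unrevealed $v_i$ remains uniform given the player's history. Also, $t_i>0$ requires $v_i^Tx_i>\|x_i\|/2$, which has probability at most $4/D$ by Chebyshev's inequality. Take $D=40M(N+1)$. Then, except with probability $1/10$, the condition holds at every query and at the output, up to the end of the game. By Lemma 5.2, the success probability of the algorithm is at most $1/10$ plus the probability that the player finishes all stages within $N$ queries.

At the start of stage $J$, the key $\kappa_J$ is uniform and independent of the history. We bound the probability that this stage ends within $s$ queries. Replace the $s$ observations $\kappa_J+T\ell Z$ by $T\ell Z$. For fixed $\kappa_J$, this changes their joint law by at most $\sqrt s\,\|\kappa_J\|/(T\ell)$ in total variation.

After the replacement, the queries that the player would make if the stage never ended are independent of $\kappa_J$. The open balls of radius 2 about the $r^k$ possible keys are disjoint. So each of these queries ends the stage with probability at most $\ell^{-2}r^{-k}$. The original probability is therefore at most

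$$\frac{4r\sqrt{ks}}{T\ell}+\frac s{\ell^2r^k}.$$

This is at most $1/20$ for $s=\lfloor c\ell^2\min\{r^k,T^2/r^2\}\rfloor$, where $c>0$ is a small constant.

Call a stage short if it ends within $s$ queries. By Markov's inequality, the probability that at least half of the stages are short is at most $1/10$. If $N\le s(M-1)/2$, the game cannot be finished otherwise, so the algorithm succeeds with probability at most $1/5$. This is an average over the hidden parameters, so it also holds for some fixed choice of them. Success with probability $2/3$ on every problem thus requires

$$N=\Omega\Big(\frac{\ell^4}T\min\Big\{r^k,\frac{T^2}{r^2}\Big\}\Big).$$

The choice $T=r=1$ gives $\Omega(\ell^4)$. The choice $T=\ell$ and $r=\lfloor\ell^{2/(k+2)}\rfloor$ gives $\Omega(\ell^{5-4/(m+1)})$. Q.E.D.

Theorems 4.1 and 5.1 prove Theorem 1.2. Since $N_1(\epsilon)\ge N_1^\gamma(\epsilon)$, Theorem 5.1 and Proposition 2.2 prove Theorem 1.1(i). Theorem 3.1 and Proposition 2.1 prove Theorem 1.1(ii).

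**Remark 5.1** The dimensions of the hard problems grow polynomially in $1/\epsilon$, and the constants of Algorithm 2 grow at least exponentially in $m$. The results do not determine the complexity in a fixed dimension, or when $m$ grows with $1/\epsilon$. We also leave open whether the factor $\epsilon^{-\eta}$ in Theorem 4.1 can be replaced by a power of $\log(1/\epsilon)$.
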